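# Alternating direction method of multipliers for Hertz-type unilateral contact: a polylogarithmic iteration count by cycling the penalty parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of the penalty parameter in the alternating direction method of multipliers (ADMM) for frictionless contact, in function space and in two or three dimensions. The body is homogeneous and isotropic, with a smooth closed contact surface. The solution is assumed to be of Hertz type: the contact zone has a smooth edge, where the pressure and the gap vanish like the powers 1/2 and 3/2 of the distance. With a constant penalty parameter, the multiplier error cannot decay faster than a power of the iteration number. We construct a sequence of scalar penalty parameters, depending only on the tolerance $\varepsilon$, with which the unmodified algorithm reaches every sufficiently small tolerance in at most $(\log 1/\varepsilon)^C$ iterations. Neither the contact zone nor a close initial guess is needed. The exponent $C$ is absolute but large, so the result concerns complexity rather than practical tuning.

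**Keywords:** Unilateral contact, alternating direction, augmented Lagrangian, parameter cycles, iteration complexity.

## 1 Introduction

The frictionless contact problem couples linear elasticity with a pointwise inequality on the boundary. ADMM [8, 12] treats the two separately: each iteration consists of one linear elasticity problem and one explicit projection. Its speed depends heavily on the penalty parameter $r$.

Koko [13] selects $r=(\lambda_m\lambda_M)^{-1/2}$, where $\lambda_m,\lambda_M$ are the extreme eigenvalues of the discrete boundary compliance. The guaranteed number of iterations per digit is then of order $(\lambda_M/\lambda_m)^{1/2}$ [7, 15]. On a quasi-uniform mesh this is $h^{-1/2}$, so the bound is lost as $h\to0$. The general estimates that remain applicable in the limit are algebraic in the iteration number, with or without momentum [5, 9, 11]. For other contact solvers, see the domain decomposition method of [18], the accelerated Uzawa methods of [14], and the active set study [17], where iteration counts of order $\log(1/h)$ are observed. We ask how fast ADMM itself can be made by the choice of its penalty parameter.

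Koko's formula is the analogue of the best single parameter for alternating direction implicit methods. There, a geometric cycle of parameters replaces the square root of the condition number by its logarithm [21]. That theory needs commuting linear operators [1]; see [22] for a noncommutative linear case and [6] for Schwarz methods. In contact, the two operators do not commute, one is multivalued, and the trial contact zone moves during the iteration.

We prove that a comparable gain is nevertheless available. For a smooth isotropic body with a closed contact surface and a solution of Hertz type, a data-independent sequence of at most $L^C$ penalty parameters gives an error at most $e^{-L}$, for all large $L$ (Theorem 5.3). To our knowledge, no superalgebraic bound has been published for ADMM on this problem. The theorem concerns the algorithm in function space. It extends to sufficiently accurate discretizations, but we make no claim for meshes that only just resolve the tolerance.

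The sequence alternates long runs at a high penalty with V-cycles through lower ones. A long run resolves the edge of the contact zone. The iteration is then nearly linear, and the V-cycles remove the smooth error that the long run cannot reach. Besides parameter cycles, we borrow the monotonicity of the ADMM residual [11], the pointwise identity of Córdoba and Córdoba [3], and Maz'ya's use of a fundamental solution as a weight [16].

Section 2 describes the problem and the algorithms, and Section 3 reduces them to the contact surface. The iteration with a frozen contact zone is analyzed in Section 4. Section 5 proves the convergence theorem, and Section 6 gives the lower bound for constant parameters.

## 2 The model problem and ADMM algorithm

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a smooth bounded domain occupied by a homogeneous isotropic elastic body. One connected component $\Gamma$ of $\partial\Omega$ is the candidate contact surface. The body is clamped on the remainder $\Gamma_D\neq\emptyset$, like a roller on its hub. Let $V$ be the space of $H^1$ displacements vanishing on $\Gamma_D$, $a(\cdot,\cdot)$ the coercive elastic form, $\mathbf f$ the load, and $g$ the initial gap. The solution $\mathbf u^*$ minimizes $\frac12a(\mathbf v,\mathbf v)-\mathbf f(\mathbf v)$ over $V$ subject to $\mathbf v_n\le g$ on $\Gamma$, where $\mathbf v_n$ is the normal trace.

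Write $\lambda^*=-\sigma_n(\mathbf u^*)$ for the pressure and $\gamma=g-\mathbf u_n^*$ for the final gap. The following assumption holds throughout.

**Assumption (H).** *A nonempty smooth hypersurface $\Sigma$ of $\Gamma$ is the common boundary of two disjoint open sets $A,N$, with $\Gamma=A\cup\Sigma\cup N$. With $\delta=\operatorname{dist}(\cdot,\Sigma)$,*
$$
\begin{aligned}
&\gamma=0,\quad c\delta^{1/2}\le\lambda^*\le C\delta^{1/2},\quad |\nabla\lambda^*|\le C\delta^{-1/2}&&\text{on }A,\\
&\lambda^*=0,\quad \gamma\ge c\delta^{3/2},\quad |\nabla^i\gamma|\le C\delta^{3/2-i}\ \ (i=0,1,2)&&\text{on }N.
\end{aligned}
$$

This is the behavior of Hertz's solution. Nothing is assumed about the contact zones of the iterates.

---
**Algorithm 1** ADMM with penalty parameters $r_k>0$

**Initialization.** Take $\lambda^0\ge0$ Lipschitz and $g-p^0\ge0$ bounded, with $\lambda^0(g-p^0)=0$. For instance, $\lambda^0=0$ and $p^0=g$.

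**Iteration $k\ge0$.**

**Step 1.** Solve for $\mathbf u^{k+1}\in V$
$$a(\mathbf u^{k+1},\mathbf v)+r_k(\mathbf u_n^{k+1},\mathbf v_n)_\Gamma=\mathbf f(\mathbf v)+(r_kp^k-\lambda^k,\mathbf v_n)_\Gamma\qquad\forall\mathbf v\in V.$$

**Step 2.** Set $p^{k+1}=\min(g,\mathbf u_n^{k+1}+\lambda^k/r_k)$.

**Step 3.** Set $\lambda^{k+1}=\lambda^k+r_k(\mathbf u_n^{k+1}-p^{k+1})$.

---

The parameters are supplied by Algorithm 2, in which $m_0$ is an absolute integer fixed in Section 5. Only $L+1$ different elasticity operators occur.

---
**Algorithm 2** Penalty parameters for the tolerance $e^{-L}$, $L$ an integer

Set $K=L^{90m_0}$ and $n_0=400m_0+1$.

**Stage $j=12,\dots,L$.**

**Step 1 (long run).** Perform $K$ iterations with penalty $L^j$.

**Step 2 (V-cycles).** If $m=j-m_0\ge1$, run $n_0$ times through
$$L^m,\ L^{m-1},\ \dots,\ L,\ 1,\ L,\ \dots,\ L^m,$$
with $L^2$ iterations for each entry.

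---

Constants $C,c$ may depend on the problem and the initial guess, but not on $L$. We write $X\preceq X'$ if $X\le L^{b}X'$ for all large $L$, with an absolute exponent $b$ independent of $m_0$.

## 3 Boundary formulation

### 3.1 ADMM on the contact surface

Let $G$ map a normal traction on $\Gamma$ to the normal displacement it produces. It is a positive self-adjoint classical pseudodifferential operator of order $-1$; for this reduction see [19]. By isotropy its principal symbol is that of a multiple of $(1-\Delta_\Gamma)^{-1/2}$. Hence
$$S:=G^{-1}=c_0S_1+S_0,\qquad S_1=(1-\Delta_\Gamma)^{1/2},$$
with $c_0>0$ and $S_0$ of order zero. Put $J_\xi=\xi(S+\xi)^{-1}$ for $\xi>0$, and introduce the errors
$$v^k=\mathbf u_n^k-\mathbf u_n^*,\qquad q^k=p^k-\mathbf u_n^*,\qquad\mu^k=\lambda^k-\lambda^*.$$
The squared energy norm of $\mathbf u^k-\mathbf u^*$ is $(Sv^k,v^k)$, and Algorithm 1 becomes
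$$v^{k+1}=J_{r_k}\Big(q^k-\frac{\mu^k}{r_k}\Big),\quad \lambda^{k+1}=\big(\lambda^k+r_k(v^{k+1}-\gamma)\big)^+,\quad q^{k+1}=v^{k+1}-\frac{\mu^{k+1}-\mu^k}{r_k}.\tag{3.1}$$
In particular,
$$Sv^{k+1}+\mu^{k+1}+r_k(q^{k+1}-q^k)=0.\tag{3.2}$$
Every iterate satisfies $\lambda^k\ge0$, $q^k\le\gamma$ and $\lambda^k(\gamma-q^k)=0$. The increments of $q$ and $\mu$ therefore have the same sign, and the residual $w^k=q^k-v^{k+1}$ satisfies
$$|q^{k+1}-q^k|+|\mu^{k+1}-\mu^k|/r_k=|w^k|.\tag{3.3}$$

### 3.2 Weighted norms

In three dimensions, weights prevent the error from concentrating at one point of $\Sigma$. For $d=2$, all norms introduced here equal the $L^2$ norm $\|\cdot\|_0$.

For $y\in\Gamma$ and $\ell\ge0$ let
$$\|h\|_{y,\ell}^2=\int_\Gamma h^2\,(|x-y|+\ell)^{2-d}\,dx .$$
These weights and their reciprocals are uniformly in the Muckenhoupt class $A_2$. Operators of order zero and the maximal operator $\mathcal M$ are thus uniformly bounded in the corresponding norms [20]. In any such norm $\|\cdot\|_\circ$,
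$$\|Sh\|_\circ\simeq\|h\|_\circ+\|\nabla h\|_\circ.\tag{3.4}$$

**Lemma 3.1** *There are weights $\omega_y\simeq|x-y|^{2-d}$, with $|\nabla\omega_y|\le C\omega_y/|x-y|$, whose inner products satisfy*
$$\xi\|(I-J_\xi)h\|_y^2\le C(Sh,h)_y\qquad(\xi>0).$$
*Moreover $J_\xi$, $I-J_\xi$ and $2J_\xi-I$ are contractions for $\|\cdot\|_y$.*

PROOF. For $d=2$ take $\omega_y=1$ and use the spectral theorem. Let $d=3$. By subordination to the heat semigroup, $S_1$ has a Green function $g_y\simeq|x-y|^{-1}$ with $|\nabla g_y|\le C|x-y|^{-2}$, and $S_1-I$ has a jump kernel $\kappa(x,x')\simeq|x-x'|^{-3}$. For smooth $h$,
$$2hS_1h=S_1(h^2)+h^2+\mathcal Gh,\qquad \mathcal Gh(x)=\int|h(x)-h(x')|^2\kappa(x,x')\,dx' .$$
Now $\int g_yS_1(h^2)=h(y)^2\ge0$. By Hardy's inequality in $H^{1/2}$,
$$\Big|\int g_y\,hS_0h\Big|\le C\|h\|_{y,0}^2\le C(Sh,h).$$
Taking $\omega_y=g_y+C_0$ with $C_0$ large gives $(Sh,h)_y\ge c\int\omega_y(h^2+\mathcal Gh)$, which extends by density. Thus $S$ is accretive and invertible in the weighted space, and the contraction statements follow. So does the estimate for $\xi\le1$.

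For $\xi>1$, let $h_\xi$ be a mollification at scale $1/\xi$ that preserves constants. The Cauchy–Schwarz inequality gives $\xi|h-h_\xi|^2+\xi^{-1}|\nabla h_\xi|^2\le C\mathcal Gh$. It remains to use (3.4) and $\|(I-J_\xi)h\|_y\le\|h-h_\xi\|_y+\|Sh_\xi\|_y/\xi$. □

Up to normalization, $(|x-y|+\ell)^{2-d}$ is comparable to the mean of $\omega_{y'}$ over $|y'-y|<\ell$. Hence $J_\xi$ is also uniformly bounded for $\|\cdot\|_{y,\ell}$.

From now on $\|\cdot\|_\circ$ denotes any of $\|\cdot\|_0$, $\|\cdot\|_y$, $\|\cdot\|_{y,\ell}$, and $\|h\|=\sup_y\|h\|_y$. We measure displacements and pressures at frequencies above $\xi$ by
$$\alpha_\xi(h)=\|(I-J_\xi)h\|,\qquad\beta_\xi(\mu)=\|(S+\xi)^{-1}\mu\|=\alpha_\xi(G\mu).$$
A superscript indicates that another norm is used. In each norm, $\alpha_\xi(h)\le C\min(\|h\|,\|Sh\|/\xi)$, $\|h\|\le C\alpha_1(h)$, and
$$c\,(\xi/\xi')\,\alpha_\xi\le\alpha_{\xi'}\le C\alpha_\xi\qquad(\xi\le\xi').$$

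Morrey's lemma gives the first inequality in
$$|h(x)-h(x')|\le C\|\nabla h\|\,|x-x'|^{1/2},\qquad \|h\|_\infty\le C\sum_{\xi=1,2,4,\dots}\xi^{1/2}\alpha_\xi(h).\tag{3.5}$$
Averaging on balls then gives $\|h\|_\infty\le C(\xi^{1/2}\|h\|+\xi^{-1/2}\|\nabla h\|)$ for $\xi\ge1$. Applied to $J_1h$ and to the pieces $(J_{2\xi}-J_\xi)h$, this proves the second. Direct integration yields
$$\|\chi_{\delta<t}\|^2\le Ct\log(2+1/t),\qquad\|\delta^{-1/2}\chi_{\delta>t}\|\le C\log(2+1/t),\tag{3.6}$$
where $\chi$ denotes an indicator function. Finally, Hardy's inequality on a ball of radius $\ell>0$ gives
$$\|h\|_y\le C\big(\|h\|_{y,\ell}+\ell\|Sh\|_{y,\ell}\big).\tag{3.7}$$

### 3.3 The edge of the contact zone

**Lemma 3.2** *Let $\xi>0$.*

*(i) For every $q$ there is $\tilde q$, independent of the norm and vanishing on $A\cup\{\delta<1/\xi\}$, such that*
$$\|q-\tilde q\|_\circ+\|S\tilde q\|_\circ/\xi\le C\big(\alpha_\xi^\circ(q)+\|\chi_Aq\|_\circ\big).$$

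*(ii) If $\mu=\chi_A\mu$, there is $\tilde\mu=\chi_A\tilde\mu$ with $\|G\tilde\mu\|_\circ+\|\mu-\tilde\mu\|_\circ/\xi\le C\beta_\xi^\circ(\mu)$.*

*(iii) There is a linear projection $R$ onto the functions vanishing on $N$ such that $\|R\mu\|_\circ\le C\|\mu\|_\circ$ and $\|G(\mu-R\mu)\|_\circ\le C\|\delta\chi_N\mu\|_\circ$.*

PROOF. If $\operatorname{dist}(x,A)\le t\le C$, there is a ball $B\subset A$ of radius $ct$ within distance $Ct$ of $x$. The mean $h_B$ of $h$ over $B$ satisfies
$$|h_B|\le C\mathcal M(\chi_Ah)(x),\qquad|h(x)-h_B|\le Ct\,\mathcal M(\nabla h)(x).$$

For $\xi\le1$ take $\tilde q=0$ and $\tilde\mu=\mu$. For $\xi>1$, let $\zeta$ be a cutoff with $|\nabla\zeta|\le C\xi$, equal to $1$ within distance $1/\xi$ of $A$ and to $0$ beyond distance $2/\xi$. The two inequalities above and (3.4) give
$$\|\zeta h\|_\circ+\|S(\zeta h)\|_\circ/\xi\le C\big(\|\chi_Ah\|_\circ+\|Sh\|_\circ/\xi\big),\tag{3.8}$$
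and the same holds in the dual norm $\|\cdot\|_\circ'$. Now (i) follows with $\tilde q=(1-\zeta)J_\xi q$.

For (ii), (3.8) gives
$$(\mu,h)=(\mu,\zeta h)\le C\beta_\xi^\circ(\mu)\big(\xi\|\chi_Ah\|_\circ'+\|Sh\|_\circ'\big).$$
By the Hahn–Banach theorem, $\mu=\chi_Ah_1+Sh_2$ with $\|h_1\|_\circ/\xi+\|h_2\|_\circ\le C\beta^\circ_\xi(\mu)$. Take $\tilde\mu=Sh_2$.

For (iii), let $Eh=h$ on $A$. For $x\in N$ let $Eh(x)=h_B$, with a measurable choice of $B$ for $t=\delta(x)$. Then $E$ is bounded in the dual norm and $|h-Eh|\le C\delta\chi_N\mathcal M(\nabla h)$. Take $R=E^*$. □

**Lemma 3.3** *Let $\Pi$ be the $(S\cdot,\cdot)$-orthogonal projection of $H^{1/2}(\Gamma)$ onto the functions vanishing on $A$. Then $\Pi$ is bounded on $H^s(\Gamma)$ for $0<s<1$.*

PROOF. We use the following case of the Vishik–Eskin–Hörmander theory [10, Theorem 2]. If $\varphi\in H^{1/2}(\Gamma)$ vanishes on $A$ and $(S_1\varphi)|_N\in H^{s-1}(N)$, with $1/2\le s<1$, then $\varphi\in H^s(\Gamma)$. This applies to $\varphi=\Pi h$ for $h\in H^s$, because $c_0S_1\varphi=Sh-S_0\varphi$ in $N$. The closed graph theorem gives boundedness. The case $s<1/2$ follows by duality, since $\Pi$ is self-adjoint for $(S\cdot,\cdot)$. □

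## 4 ADMM with a frozen contact zone

When the trial contact zone is $A$, the iteration (3.1) is linear:
$$v^{k+1}=J_{r_k}(q^k-\mu^k/r_k),\qquad q^{k+1}=\chi_Nv^{k+1},\qquad\mu^{k+1}=\mu^k+r_k\chi_Av^{k+1}.\tag{4.1}$$
Throughout this section, $q^k=\chi_Nq^k$ and $\mu^k=\chi_A\mu^k$.

### 4.1 One penalty parameter

Fix $r$ and set $J=J_r$, $\sigma=\chi_N-\chi_A$ and $z=q-\mu/r$. Then (4.1) reads $z^{k+1}=Wz^k$, where
$$W=\chi_NJ+\chi_A(I-J)=\tfrac12\big(I+\sigma(2J-I)\big).$$
Note that $W^*=\sigma W\sigma$ and $I-W=\sigma(\chi_N-J)$. Define
$$D(z)=\|(I-J)\chi_Nz\|_0+\|J\chi_Az\|_0 .$$

**Lemma 4.1** *We have*
$$|(J\chi_Nz,\chi_Az')|\le CD(z)D(z').\tag{4.2}$$
*If $t\ge1$, $\|z\|_0\le t\varrho$ and $\|(I-W)z\|_0\le\varrho$, then*
$$D(z)\le C_\epsilon t^\epsilon\varrho\qquad(0<\epsilon<1).\tag{4.3}$$

PROOF. Apply Lemma 3.2(i) to $q=\chi_Nz$ with $\xi=r$. Since $(\tilde q,\chi_Az')=0$,
$$(Jq,\chi_Az')=(q-\tilde q-S\tilde q/r,\;J\chi_Az'),$$
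which proves (4.2).

For (4.3), put $v=Jz$ and $w=q-v$. Then $\mu=rw-Sv$, $\|w\|_0\le\varrho$, $\|v\|_0\le t\varrho$ and $\|Sv\|_0\le rt\varrho$. Hence $\alpha^0_{rt}(q)\le2\varrho$ and $\beta^0_{r/t}(\mu)\le2t\varrho$. Take $\tilde q$ at frequency $rt$ and $\tilde\mu$ at frequency $r/t$ from Lemma 3.2. The functions $h_0=\tilde q-v$ and $h_1=v+G\tilde\mu$ satisfy
$$\|h_0\|_0\le C\varrho,\quad\|Sh_0\|_0\le Crt\varrho,\qquad\|h_1\|_0\le Ct\varrho,\quad\|Sh_1\|_0\le Cr\varrho.$$
Since $\Pi G\tilde\mu=0$, we have $\tilde q=\Pi(h_0+h_1)$. Lemma 3.3 and interpolation give
$$\alpha_r^0(\tilde q)\le r^{-\epsilon}\|S^\epsilon\Pi h_0\|_0+r^{\epsilon-1}\|S^{1-\epsilon}\Pi h_1\|_0\le C_\epsilon t^\epsilon\varrho.$$
Finally $\|q-\tilde q\|_0\le C\varrho$ and $D(z)\le2\alpha^0_r(q)+\|w\|_0$. □

The next lemma says that $M$ iterations damp the frequencies between $r/M$ and $rM$, and limits their effect elsewhere. We write $\lesssim$ for $\le C_\epsilon M^\epsilon$, with $\epsilon>0$ arbitrary.

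**Lemma 4.2** *Let $M\ge2$ and $\|\cdot\|_\circ=\|\cdot\|_{y,\ell}$ with $r\ell\ge M^3$. Start (4.1) from $(q,\mu)$ with constant penalty $r$. For $k\le M$,*
$$\|q^k-q\|_\circ\lesssim\alpha^\circ_{r/M}(q)+\beta^\circ_r(\mu),\qquad\|\mu^k-\mu\|_\circ\lesssim r\alpha_r^\circ(q)+rM\beta^\circ_{rM}(\mu).\tag{4.4}$$
*For $r/M\le\xi\le rM$,*
$$\alpha^\circ_\xi(q^M)+\beta^\circ_\xi(\mu^M)\lesssim\frac r{M\xi}\,\alpha^\circ_{r/M}(q)+\beta^\circ_{rM}(\mu).\tag{4.5}$$

PROOF. *Operator bounds in $L^2$.* For complex $z$, the real part of $((I-W)z,z)$ is
$$((I-J)\chi_Nz,\chi_Nz)+(J\chi_Az,\chi_Az)\ge\tfrac12D(z)^2 .$$
By (4.2), its imaginary part is $O(D(z)^2)$. The numerical range of $I-W$ thus lies in a sector $|\operatorname{Im}\zeta|\le C\operatorname{Re}\zeta$, as well as in the disc $|\zeta-\frac12|\le\frac12$. There $|\zeta(1-\zeta)^k|\le C/(k+1)$. By Crouzeix's theorem [4], the norm of a polynomial of an operator is at most an absolute constant times its supremum on the numerical range. Hence $\|(I-W)W^k\|_0\le C/(k+1)$. Together with (4.3), this gives, for $k\le M$ and also with $W^*$ in place of $W$,
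$$D(W^kz)\lesssim\frac{\|z\|_0}{k+1},\qquad D\big((I-W)W^kz\big)\lesssim\frac{\|z\|_0}{(k+1)^2}.\tag{4.6}$$

Let $X_k=\chi_NW^k-W^k\chi_N=\sum_{i<k}W^{k-1-i}X_1W^i$. Here $X_1=\chi_NJ\chi_A+\chi_AJ\chi_N$, so $|(X_1z,z')|\le CD(z)D(z')$. With $l=\lfloor M/2\rfloor$,
$$X_M-X_{M-1}=\sum_{i<l}(W-I)W^{M-2-i}X_1W^i+W^{M-1-l}X_1W^l+\sum_{l<i<M}W^{M-1-i}X_1(W-I)W^{i-1}.$$
Estimating each term by (4.6), we obtain the first line of
$$
\begin{gathered}
\|X_k\|_0\lesssim(k+1)^{-1},\qquad\|X_M-X_{M-1}\|_0\lesssim M^{-2},\\
\|\chi_AW^k\sigma J\|_0+\|\chi_NW^k\sigma(I-J)\|_0\lesssim(k+1)^{-1}.
\end{gathered}\tag{4.7}
$$
For the second line, expand $\sigma$. The blocks $\chi_AW^k\chi_N$ and $\chi_NW^k\chi_A$ are controlled by $X_k$. The adjoints of $W^k\chi_AJ$ and $W^k\chi_N(I-J)$ are controlled by (4.6).

*Passage to the weight.* Let $d=3$ and $\phi=(|x-y|+\ell)^{1/2}$. Calderón's commutator estimate [2, 20] states that $\|[S,\phi]\|_0\le C\|\nabla\phi\|_\infty$. Therefore
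$$\phi^{-1}J\phi-J=-r^{-1}\phi^{-1}J[S,\phi]J$$
has norm at most $C/(r\ell)\le CM^{-3}$. Conjugation by $\phi$ thus changes $W^k$, $(I-W)W^k$ and the operators in (4.7) by $O(M^{-2})$. Their bounds remain valid in $\|\cdot\|_\circ$.

*The estimates.* By linearity, treat $z=q$ and $z=-\mu/r$ separately. In the first case put $\chi'=\chi_A$, $H=J$ and $\mathcal K_t=\alpha^\circ_{r/t}(q)$. In the second put $\chi'=\chi_N$, $H=I-J$ and $\mathcal K_t=t\beta^\circ_{rt}(\mu)$. Lemma 3.2 splits $z=z'+z''$ with
$$\chi'z'=\chi'z''=0,\qquad(I-W)z''=\sigma Hh,\qquad\|z'\|_\circ+t\|h\|_\circ\le C\mathcal K_t,$$
where $h=S\tilde q/r$ or $h=G\tilde\mu$. Use $W^kz''=z''-\sum_{i<k}W^i\sigma Hh$ with $t=1$ or $t=M$, and put $\Delta=z^{M-1}-z^M$. The operator bounds give
$$\|z^k-z\|_\circ\lesssim\mathcal K_M,\qquad\|\chi'z^k\|_\circ\lesssim\mathcal K_1,\qquad\|\chi'z^M\|_\circ+\|\Delta\|_\circ+M\|\chi'\Delta\|_\circ\lesssim\mathcal K_M/M .$$
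The first two bounds are (4.4). Since $q^M=\chi_Nv^M$, $\mu^M=-\chi_ASv^M$ and $\Delta=\chi_Av^M+\chi_NSv^M/r$, the left side of (4.5) is at most
$$C\Big(\|\chi_A\Delta\|_\circ+\frac r\xi\|\chi_N\Delta\|_\circ+\min\Big\{\|\chi_Nz^M\|_\circ,\ \frac r\xi\|\chi_Az^M\|_\circ\Big\}\Big).$$
The third bound now gives (4.5). □

### 4.2 V-cycles

Let $r_k$ run through the $n_0$ V-cycles of Algorithm 2, with $1\le m<L$ and top value $\rho=L^m$. For the final state put $r_k=\rho$. We allow errors in (4.1). We keep $v^{k+1}=J_{r_k}(q^k-\mu^k/r_k)$ and the supports of $q^k,\mu^k$, but only require
$$\|q^{k+1}-\chi_Nv^{k+1}\|+\|(\mu^{k+1}-\mu^k)/r_k-\chi_Av^{k+1}\|\le\varsigma.\tag{4.8}$$
Define
$$F_s^k=\sup_{\xi\le r_k}(\xi/\rho)^s\alpha_\xi(q^k)+\sup_{\xi\ge r_k}(\xi/\rho)^s\beta_\xi(\mu^k).$$
For $v=J_r(q-\mu/r)$, commuting resolvents gives, in each of our norms,
$$\|q-v\|\le\alpha_r(q)+\beta_r(\mu),\qquad
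\alpha_\xi(v)\le C\begin{cases}\alpha_\xi(q)+\beta_r(\mu),&\xi\le r,\\ (r/\xi)\alpha_r(q)+\beta_\xi(\mu),&\xi\ge r.\end{cases}\tag{4.9}$$

**Proposition 4.3** *If (4.8) holds for the steps leading to the state $k$, then $F^k_{1/4}\preceq F^0_{1/4}+\varsigma$. If it holds throughout, the final state satisfies*
$$F_{1/20}^k\preceq L^{-(n_0-1)/40}F^0_{1/20}+F^0_{1/4}+\varsigma .$$

PROOF. Let $s\in\{1/20,1/4\}$, $\theta=L^{-s}$ and $\ell_i=L^{8-i}$. For $i\in\mathbb Z$ put
$$a_i=L^{(i-m)s}\sup_y\alpha_{L^i}^{y,\ell_i}(q),\qquad b_i=L^{(i-m)s}\sup_y\beta_{L^i}^{y,\ell_i}(\mu).$$
Call a group of $M=L^2$ iterations with $r=L^j$ *level $j$*. On entering it, let $\Phi$ be the supremum of the $a_i$ with $i\le j$ and the $b_i$ with $i\ge j$. Initially $\Phi\le CF_s^0$.

*One level.* Apply Lemma 4.2 with $\ell=\ell_{\min(i,j+2)}$. Passing from $\ell_i$ to $\ell_{i+1}$ increases a norm by a factor between $1$ and $L^{1/2}$, and $\frac12-s\ge s$. The values after level $j$ therefore satisfy
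$$
\begin{aligned}
a_i^+&\le a_i+Q\theta^{j-2-i}(a_{j-2}+b_j)+\varsigma'&&(i\le j-2),\\
a_i^++b_i^+&\le Q\theta\,(a_{j-2}+b_{j+2})+\varsigma'&&(|i-j|\le1),\\
b_i^+&\le b_i+Q\theta^{i-j-2}(b_{j+2}+a_j)+\varsigma'&&(i\ge j+2).
\end{aligned}\tag{4.10}
$$
Here $Q=C_\epsilon L^\epsilon$ with $\epsilon$ as small as we wish. We may take $\varsigma'=CL^3\varsigma$, because $W$ is a contraction for $\|\cdot\|_y$, so that the errors (4.8) change $z$ by at most $M\varsigma$.

*One sweep.* Consider an upward sweep, and put $P=\Phi+L\varsigma'$ at its start. On entering level $j$ let $t_j=\max(a_{j-2},a_j,b_j)$. We claim that $t_j\le P$ and $b_{j+2}\le2P$ at that moment.

This is true at the start. If it holds up to level $j$, the middle line of (4.10) bounds all entries with $|i-j|\le1$, and in particular $t_{j+1}$, by
$$3Q\theta P+\varsigma'\le P.\tag{4.11}$$
Summing the last line over the levels passed gives $b_i\le P+6Q\theta P\le2P$ for $i\ge j+3$. This proves the claim.

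By the first line, the total increase of $a_i$ over all levels $j\ge i+2$ is at most
$$4Q\max_jt_j+L\varsigma'.\tag{4.12}$$
Hence, after each level $j$, the $a_i$ with $i\le j+1$ and the $b_i$ with $i\ge j-1$ are at most $CQP$. The factor $Q$ is thus lost only once per sweep. Since (4.10) is symmetric under exchanging $a$ with $b$ and reversing the indices, the corresponding statements hold for a downward sweep.

*One cycle.* Let $\Phi_{\rm in}$ be the value of $\Phi$ at the start of a cycle. Throughout the cycle, and at the start of the next, $\Phi\le CQ^2(\Phi_{\rm in}+L\varsigma')$. Choose $\epsilon$ so that $(CQ^2)^{n_0}\le L$ for large $L$. For $s=1/4$ we then have $\Phi\preceq F_{1/4}^0+\varsigma$ during all the cycles.

After level $0$, the entries $a_0,a_1,b_1$ obey (4.11), and $a_i\le Ca_0$ for $i<0$. Apply (4.11) and (4.12) to the upward sweep. At the end of the cycle,
$$\sup_{i\le m}a_i+b_m+b_{m+1}\le CQ^3(\theta\Phi_{\rm in}+L\varsigma').$$
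For $s=1/20$ we have $CQ^3\theta\le L^{-1/40}$, and the remaining $b_i$, $i\ge m+2$, are bounded by their values for $s=1/4$. Iterating, we find that during the last cycle, for $s=1/20$,
$$\Phi\preceq L^{-(n_0-1)/40}F^0_{1/20}+F^0_{1/4}+\varsigma .$$

*Return to the norm $\|\cdot\|$.* Consider a step $k\to k+1$ in level $j$, and put $\Phi'=\Phi+\varsigma$. It remains to show that $F_s^{k+1}\preceq\Phi'$. By (4.4), $a_i\preceq\Phi'$ for $i\le j$ and $b_i\preceq\Phi'$ for $i\ge j$ throughout the level. For any $h$, write
$$(I-J_{L^i})h=\sum_{l\ge i}(1-L^{-1})J_{L^{l+1}}(I-J_{L^l})h .$$
Applying (3.7) with $\ell=\ell_l$ to each term gives $\alpha_{L^i}(h)\preceq\sum_{l\ge i}\sup_y\alpha_{L^l}^{y,\ell_l}(h)$. Take $h=G\mu^{k+1}$, and then $h=v^{k+1}$ with (4.9). This yields
$$\beta_\xi(\mu^{k+1})\preceq(\rho/\xi)^s\Phi'\quad(\xi\ge r),\qquad\alpha_\xi(v^{k+1})\preceq(\rho/\xi)^s\Phi'\quad(\xi>0).$$
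Next apply (3.7) and (3.8) to $\zeta J_rv^{k+1}$, with $\xi=r$ and $\ell=\ell_j$. Since $\chi_Av^{k+1}=\chi_A(v^{k+1}-q^k)$, (4.9) gives
$$\|\chi_Av^{k+1}\|\preceq\alpha_r(v^{k+1})+\sup_y\|\chi_Av^{k+1}\|_{y,\ell_j}\preceq(\rho/r)^s\Phi'.$$
By (4.8), $\alpha_\xi(q^{k+1})\preceq(\rho/\xi)^s\Phi'$ for $\xi\le r$. Replacing $r_k$ by $r_{k+1}$ costs at most a fixed power of $L$. □

## 5 Convergence

We return to the nonlinear iteration (3.1). Put
$$\eta=L^{25},\qquad Y=L^{m_0},\qquad K=Y^{90},\qquad U=K^{-1/10}=Y^{-9}.$$
The integer $m_0$ is chosen large compared with the finitely many absolute exponents hidden in $\preceq$ below. Then $L$ is taken large.

In stage $j$ we change units, with $r=L^j$. Lengths are multiplied by $r$, the functions $v,q,\gamma$ by $r^{3/2}$, and pressures by $r^{1/2}$. The operator $S$, the penalties and the frequencies $\xi$ are divided by $r$, and $\omega_y$ by $r^{d-2}$. Thus $\|q\|$, $\|\mu\|$ and $\|\nabla\lambda\|$ are multiplied by $r^2$, $r$ and $1$.

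Assumption (H), the iteration, Lemmas 3.1 and 3.2, and Proposition 4.3 keep their form. The long run now has penalty $1$, and $\rho=1/Y$. The term $\|h\|_\circ$ in (3.4) gains a factor $1/r$, the sum in (3.5) starts at $\xi=1/r$, and the logarithms in (3.6) become $\log(2+r/t)$. Note that $C\log(rK)\le L^2$.

We prove by induction that at the start of stage $j$, in its units and for all $\xi>0$,
$$\|\mu\|\le\eta,\qquad\alpha_\xi(q)+\|\chi_Aq\|\le\eta\Big(1+\frac1{K\xi}\Big)^{1/20},\qquad\|\nabla\lambda\|\le jL^{20}K^{1/2}.\tag{$P_j$}$$
The initial guess satisfies $(P_{12})$, since $\|q^0\|\le CL^{24}$, $\|\mu^0\|\le CL^{12}$ and $\|\nabla\lambda^0\|\le C$ in those units.

### 5.1 The long run

**Lemma 5.1** *Assume $(P_j)$, with $12\le j\le L$. The last iterates $v,\lambda,\mu$ and the last residual $w$ of the long run satisfy*
$$\|w\|\le C\eta K^{-1/2},\qquad\|Sv\|\le C\eta,\qquad\|v\|_\infty\preceq K^{-1/4},\tag{5.1}$$
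$$\alpha_\xi(v)\le C\eta\min\{K^{-1/4}\xi^{-1/2},\ \xi^{-1/20}\}\le C\eta K^{-1/9}\xi^{-1/4},\tag{5.2}$$
$$\|\nabla\lambda\|\le(j+\tfrac12)L^{20}K^{1/2},\qquad\|\mu\|\le\tfrac12L^{24},\qquad\|\delta\chi_N\lambda\|\preceq K^{-1/6}.\tag{5.3}$$

PROOF. Number the iterates of the run from $0$ to $K$, and fix $y$.

*Energy estimate.* We first set aside the smooth part of the error. Lemma 3.2(i) with $\xi=1/K$ gives $\tilde q$, vanishing on $A\cup\{\delta<K\}$, with
$$\|q^0-\tilde q\|+K\|S\tilde q\|\le C\eta.$$
By (3.5), $|\tilde q|\le C\eta K^{-1}\delta^{1/2}$, so $|\tilde q|\le\gamma/2$. Put $\bar q^k=q^k-\tilde q$, $\bar v^k=v^k-\tilde q$ and $E_k^2=\|\bar q^k\|_y^2+\|\mu^k\|_y^2$. Complementarity gives $\bar q^k\mu^k\ge\gamma\lambda^k/2$ pointwise. Testing (3.2) with $\bar v^{k+1}=\bar q^{k+1}+\mu^{k+1}-\mu^k$ yields
$$E_{k+1}^2+\|w^k\|_y^2+2(S\bar v^{k+1},\bar v^{k+1})_y+(\gamma,\lambda^{k+1})_y\le E_k^2+2\|S\tilde q\|\,\|\bar v^{k+1}\|_y .\tag{5.4}$$
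Since $\bar v^{k+1}=J_1(\bar q^k-\mu^k-S\tilde q)$, it follows that $E_{k+1}\le E_k+\sqrt2\|S\tilde q\|$. Hence
$$E_k\le C\eta,\qquad\sum_{k<K}\big(\|w^k\|_y^2+(\gamma,\lambda^{k+1})_y\big)\le C\eta^2.\tag{5.5}$$
By (3.2), $\|Sv^k\|\le C\eta$ as well.

Let $\dot q=q^{k+1}-q^k$ and $\dot\mu=\mu^{k+1}-\mu^k$. Then
$$w^{k+1}=\tfrac12w^k-\tfrac12(2J_1-I)(\dot q-\dot\mu).$$
By (3.3), $\|w^k\|_y$ is therefore nonincreasing, and $\|w\|\le C\eta K^{-1/2}$. As $|E_K-E_{K-1}|\le\|w\|$, the last instance of (5.4) gives $(S\bar v^K,\bar v^K)_y\le C\eta^2K^{-1/2}$.

Lemma 3.1 now gives $\alpha_\xi(v)\le C\eta K^{-1/4}\xi^{-1/2}$ for $\xi\ge1/K$. For all $\xi$, the bound $\|v-q^0\|\le C\eta$ and $(P_j)$ give $\alpha_\xi(v)\le C\eta(1+1/(K\xi))^{1/20}$. Together these prove the first inequality in (5.2). The second is a geometric mean with weights $4/9$ and $5/9$. Inserting (5.2) and $\alpha_\xi(v)\le C\eta/\xi$ in (3.5) completes (5.1).

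*Gradient estimate.* The point is that $\nabla\lambda$ grows only like the square root of the number of steps. Put $\mathcal X_k^2=\|\nabla\lambda^k\|_y^2+\|\nabla q^k\|_y^2$ for $k\ge1$. Almost everywhere, $\nabla q^k=\nabla\gamma$ where $\lambda^k>0$, and $\nabla\lambda^k=0$ elsewhere. Since $\lambda^1+q^1=\lambda^0+v^1$,
$$\mathcal X_1\le\|\nabla\lambda^0\|+\|\nabla v^1\|+2\|\chi_{\lambda^1>0}\nabla\gamma\|\le\|\nabla\lambda^0\|+C\eta .$$
Here we used $|\nabla\gamma|\le C(\chi_{\delta<1}+\gamma)$, and $\gamma\le2|\bar q^1|$ where $\lambda^1>0$.

As $\nabla\lambda^*$ is not square integrable, introduce $\tilde\lambda=(\lambda^*-1/(rK))^+$. By (H) and (3.6), $\|\tilde\lambda-\lambda^*\|\le1/K$ and $\|\nabla\tilde\lambda\|\le L^2$. For $k\ge1$, the function $\tilde v=v^{k+1}+G(\tilde\lambda-\lambda^*)$ satisfies
$$S\tilde v+\lambda^{k+1}+q^{k+1}-q^k=\tilde\lambda .$$
Let $Z_1,\dots,Z_d$ be the tangential parts of the coordinate vector fields, so that $\sum_iZ_ih\,Z_ih'=\nabla h\cdot\nabla h'$. In the present units, $\|[S,Z_i]\tilde v\|\le C\|S\tilde v\|/r$. Apply $Z_i$ to the equation, test with $Z_i\tilde v$, and sum over $i$. Using $(SZ_i\tilde v,Z_i\tilde v)_y\ge0$ and $v^{k+1}=q^{k+1}+\lambda^{k+1}-\lambda^k$, we get
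$$\mathcal X_{k+1}^2-\mathcal X_k^2\le-2(\nabla\lambda^{k+1},\nabla\gamma)_y+C\eta\Big(L^2+\frac\eta r\Big)+\frac CK(\mathcal X_k+\mathcal X_{k+1}).\tag{5.6}$$
The middle term is at most $CL^{38}$, because $r\ge L^{12}$.

For the first term, put $\tau=(\eta/K)^{1/2}$ and $t=\tau^2/(\tau+\delta(y))$. Let $\psi$ be a cutoff that vanishes on $\{\delta<\tau\}\cup B(y,t)$, equals $1$ outside $\{\delta<2\tau\}\cup B(y,2t)$, and satisfies $|\nabla\psi|\le C(\delta^{-1}+|x-y|^{-1})$. By (H) and (3.6), $\|(1-\psi)\nabla\gamma\|_y\le C\tau L$.

On the support of $\psi$ we have $\delta\ge\tau$ and $\delta\,|x-y|\ge c\tau^2$. The latter is clear if $|x-y|\ge\tau$, and otherwise follows from $\delta(y)\le C\delta$ and $|x-y|\ge t$. Hence $|\operatorname{div}(\psi\omega_y\nabla\gamma)|\le C\tau^{-2}\omega_y\gamma$, and integration by parts gives
$$|(\nabla\lambda^{k+1},\nabla\gamma)_y|\le C\tau L\,\mathcal X_{k+1}+C\tau^{-2}(\gamma,\lambda^{k+1})_y.$$
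Sum (5.6) and use (5.5). The number $\mathcal X=\max_k\mathcal X_k$ satisfies
$$\mathcal X^2\le\mathcal X_1^2+CL^{38}K+CL(\eta K)^{1/2}\mathcal X .$$
Thus $\mathcal X\le\mathcal X_1+CL^{19}K^{1/2}$, which proves the first bound in (5.3).

*The multiplier.* We now know that $\|S(\lambda-\tilde\lambda)\|\le CL^{21}K^{1/2}$. Split $\mu=J_\xi\mu+(I-J_\xi)\mu$ and use $|\mu+Sv|\le|w|$:
$$\|\mu\|\le\xi\alpha_\xi(v)+\|w\|+CL^{21}K^{1/2}/\xi+1/K .$$
With $\xi=K^{1/2}L^{-8/3}$, this is at most $CL^{71/3}\le\frac12L^{24}$.

Finally, (3.5) implies $\|h\|_\infty^2\le C\|h\|\,\|Sh\|$. For $h=\lambda-\tilde\lambda$ this gives $\|\chi_N\lambda\|_\infty\preceq K^{1/4}$. On $N\cap\{\lambda>0\}$ we have $c\delta^{3/2}\le\gamma=q^K\le\|v\|_\infty+|w|$. By Hölder's inequality,
$$\|\delta\chi_N\lambda\|\le C\|v\|_\infty^{2/3}\|\mu\|+C\|w\|^{2/3}\|\mu\|^{1/3}\|\chi_N\lambda\|_\infty^{2/3}\preceq K^{-1/6}.\qquad\square$$

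### 5.2 The V-cycles

**Lemma 5.2** *For $12\le j\le L$, $(P_j)$ implies $(P_{j+1})$. The last iterate of stage $j$ satisfies $\|Sv\|+\|\mu\|\le C\eta$ in the units of that stage.*

PROOF. Renumber so that $q^0,\mu^0,v^0$ are the last iterates of the long run, and keep the notation $w$ for its last residual. Then $|q^0-v^0|\le|w|$ and $|\mu^0+Sv^0|\le|w|$.

Suppose first that $j>m_0$. The cycles contain at most $L^4$ steps, so $\sum r_l\le L^4/Y\le1$. We prove by induction that
$$\|v^l\|_\infty\le U.\tag{5.7}$$
For $l=0$ this follows from (5.1). Assume it for all $l\le k$.

*Deviation from the frozen iteration.* Let $l\le k$. By (3.1), $|\mu^l|\le|\mu^0|+U$. On $A$, either $q^l=0$, or $\lambda^l=0$ and $v^l\le q^l\le0$. In the second case $\lambda^*=|\mu^l|$, so $\delta<1$ or $|\mu^0|\ge c/2$. Therefore
$$\|\chi_Aq^l\|\le CU\big(\|\chi_{\delta<1}\|+\|\mu^0\|\big)\preceq U.\tag{5.8}$$

Let $N_1=N\cap\{\gamma\le2U\}\subset\{\delta<1\}$. On $N\setminus N_1$ the multiplier is nonincreasing up to step $k$. If it is positive there, then $\gamma=q^0\le U+|w|$, hence $\gamma\le2|w|$. On $N$, for $1\le l\le k$, we obtain
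$$|\lambda^l-\lambda^{l-1}|/r_{l-1}\le3U\chi_{N_1}+3|w|,\qquad\lambda^l\le\lambda^0+U\chi_{N_1}.$$
With (5.1), (5.3) and Lemma 3.2(iii), this gives
$$\|\chi_N(\mu^l-\mu^{l-1})\|/r_{l-1}\preceq U,\qquad\|G(\mu^l-R\mu^l)\|\preceq U.\tag{5.9}$$
For $l=0$ we have the better bound $\|G(\mu^0-R\mu^0)\|\preceq K^{-1/6}$.

Put $\hat q^l=\chi_Nq^l$, $\hat\mu^l=R\mu^l$ and $\hat v^{l+1}=J_{r_l}(\hat q^l-\hat\mu^l/r_l)$. For $l\le k$, the difference
$$e^l:=v^{l+1}-\hat v^{l+1}=J_{r_l}\chi_Aq^l-(I-J_{r_l})G(\mu^l-R\mu^l)$$
satisfies $\|e^l\|\preceq U$. With $f^l=\chi_N(\mu^{l+1}-\mu^l)/r_l$, (3.1) gives
$$\hat q^{l+1}-\chi_N\hat v^{l+1}=\chi_Ne^l-f^l,\qquad\frac{\hat\mu^{l+1}-\hat\mu^l}{r_l}-\chi_A\hat v^{l+1}=\chi_A(e^l-q^{l+1})+Rf^l .$$
By (5.8) and (5.9), the sequence $(\hat q,\hat\mu)$ satisfies (4.8) up to the state $k$, with $\varsigma\preceq U$.

*Initial size.* We have
$$
\begin{aligned}
\alpha_\xi(\hat q^0)&\le\alpha_\xi(v^0)+\|w\|+\|\chi_Aq^0\|,\\
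\beta_\xi(\hat\mu^0)&\le\alpha_\xi(v^0)+\|w\|/\xi+\beta_\xi(\mu^0-R\mu^0).
\end{aligned}
$$
The last term is $\preceq\min(K^{-1/6},1/\xi)\le K^{-1/8}\xi^{-1/4}$. Since $K^{-1/9}=U/Y$, the bounds (5.1), (5.2) and (5.8) give $F^0_{1/4}\preceq U$ and $F^0_{1/20}\preceq Y$ for $(\hat q,\hat\mu)$.

*Closing the induction.* Proposition 4.3 and (4.9) yield, for $l\le k$ and $\xi\le\rho$,
$$\|q^l-v^{l+1}\|\preceq(\rho/r_l)^{1/4}U,\qquad\alpha_\xi(v^{k+1})\preceq(\rho/\xi)^{1/4}U .$$
By (3.3) and (3.2), and since there are at most $L^4$ steps,
$$\|\mu^{k+1}-\mu^0\|+\|S(v^{k+1}-v^0)\|\preceq\rho U.\tag{5.10}$$
Apply (3.5) to $v^{k+1}-v^0$, splitting the sum at $\xi=\rho$. With (5.1) and (5.2), we get
$$\|v^{k+1}\|_\infty\preceq K^{-1/4}+\rho^{1/2}U\preceq Y^{-1/2}U.$$
For $m_0$ large this is at most $U$. So (5.7) holds throughout the cycles.

*The final state.* Since $L^{-(n_0-1)/40}Y=U$, the second part of Proposition 4.3 and (5.8) give
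$$\alpha_\xi(q)+\|\chi_Aq\|\preceq U\Big(1+\frac1\xi\Big)^{1/20}\le K^{-1/20}\Big(1+\frac1{K\xi}\Big)^{1/20}.\tag{5.11}$$
By Lemma 5.1 and (5.10), $\|\mu\|\le L^{24}$ and $\|Sv\|\le C\eta$. Where $\lambda^{l+1}>0$ we have $\gamma\le2\max(U,|w|)$, so (3.1) gives
$$|\nabla\lambda^{l+1}|\le|\nabla\lambda^l|+Cr_l\big(|\nabla v^{l+1}|+\chi_{\delta<1}+|w|\big).$$
The total increase of $\|\nabla\lambda\|$ during the cycles is thus $\preceq1/Y$.

If $j\le m_0$, there are no cycles. In that case $\|q^0\|\le C\alpha_{1/r}(v^0)+\|w\|\preceq K^{-1/4}Y^{1/2}\le U$, so (5.11) holds again.

Passing to the units of stage $j+1$ multiplies $\|\mu\|$ by $L$ and the norms of $q$ by $L^2$, and divides $\xi$ by $L$. For $m_0$ large, the factor $K^{-1/20}$ in (5.11) absorbs the fixed powers of $L$. This proves $(P_{j+1})$. □

### 5.3 Iteration count

**Theorem 5.3 (Convergence)** *There is an absolute integer $m_0$ with the following property. Consider a problem as in Section 2 satisfying (H), and an initial guess as in Algorithm 1. For all $L$ above a threshold depending on these data, Algorithm 1 with the penalty parameters of Algorithm 2 stops after $k\le L^{90m_0+2}$ iterations, with*
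$$\|\mathbf u^k-\mathbf u^*\|_{H^1(\Omega)}+\|\lambda^k-\lambda^*\|_{L^2(\Gamma)}\le CL^{25-L}\le e^{-L}.$$

PROOF. There are at most $L$ stages, each of at most $K+L^4$ iterations. Starting from $(P_{12})$, Lemma 5.2 applies to all of them. After stage $L$, in the original units, $\|Sv^k\|_0+\|\mu^k\|_0\le C\eta L^{-L}$. Finally, $\|\mathbf u^k-\mathbf u^*\|^2_{H^1(\Omega)}\le C(Sv^k,v^k)\le C\|Sv^k\|_0^2$. □

The same count holds when the steps are carried out approximately, for instance on a sufficiently fine mesh.

**Corollary 5.4 (Inexact iterations)** *In Theorem 5.3, suppose that each iteration returns $(\mathbf u,p,\lambda)$ within $e^{-L^3}$, in $H^1\times L^2\times L^2$, of the exact output for its input. Then the final error is still at most $e^{-L}$ for large $L$.*

PROOF. An exact step with penalty $r$ forms $z=J_rq+(I-J_r)\mu/r$, and $\|z\|_0^2\le\|q\|_0^2+\|\mu/r\|_0^2$ by the spectral theorem. It then splits $z$ into the new $q$ and $\mu/r$, both pointwise nondecreasing in $z$. The step is thus nonexpansive for the norm $(\|q\|_0^2+\|\mu/r\|_0^2)^{1/2}$.

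Changing $r$ to $r'$ alters this norm by a factor at most $\max(r/r',r'/r)$. The product of these factors in Algorithm 2 is at most $L^{CL^2}$. The final deviation from the exact iteration is therefore at most $L^{CL^2}e^{-L^3}$. □

## 6 Constant and polynomially bounded penalty parameters

The wide range of parameters in Algorithm 2 is essential. The following bound covers every constant parameter, and every convergent adaptive rule that stays in a fixed compact subinterval of $(0,\infty)$.

**Proposition 6.1** *Assume (H). Suppose that $r_k+1/r_k$ grows at most polynomially in $k$ and that $\lambda^k$ is bounded in $L^2(\Gamma)$, as it is for constant $r_k$. Then there are $c,b>0$ such that $\|\lambda^k-\lambda^*\|_0\ge ck^{-b}$ for all $k\ge1$.*

PROOF. Boundedness for constant $r_k$ follows from the nonexpansiveness just proved. By (3.1), (3.2) and Sobolev embedding, the following quantities are in turn polynomially bounded:

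1. $q^k$ in $L^2$, and then $v^k$ in $H^1$;
2. $\lambda^k$ and $q^k$ in $H^1$, since taking the positive part does not increase the gradient;
3. $Sv^k$ in $L^8$, and then $v^k$ in $W^{1,8}\subset C^{3/4}$;
4. $\lambda^k$ in $C^{3/4}$, say by $Ck^{b'}$.

Take a ball centered on $\Sigma$ of radius $t=c_1k^{-4b'}$. The oscillation of $\lambda^k$ on it is at most $Cc_1^{1/4}t^{1/2}$. On the other hand, $\lambda^*$ vanishes on a fixed fraction of the ball and exceeds $ct^{1/2}$ on another. For $c_1$ small, $\|\lambda^k-\lambda^*\|_0\ge ct^{d/2}$. □

## 7 Conclusion

For Hertz-type contact of a smooth isotropic body with a closed contact surface, the choice of the scalar penalty parameter changes the order of complexity of ADMM in function space. A constant parameter needs at least a power of $1/\varepsilon$ iterations to approximate the pressure within $\varepsilon$, whereas cycled parameters need only a power of $\log(1/\varepsilon)$.

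The exponents in Algorithm 2 were chosen to simplify the proof and are far too large for computation. The best exponent, a bound uniform over all finite element meshes, and contact surfaces with a boundary are not treated here.
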